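# Asymptotically Optimal Co-Design of Linear Controllers and Monitors against Stealthy Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murguia, Shames, Ruths, and Nešić measure the security of a control loop by the volume of the set of states reachable by stealthy sensor attacks, and by its distance to critical states. Their synthesis theorem optimizes an ellipsoidal bound on this set, with no guarantee relative to the best design. We treat the true metrics, for linear time-invariant (LTI) plants with peak-bounded perturbations, under stabilizability, detectability, and rank conditions and a strictly feasible $\mathcal H_\infty$ specification. We first characterize the states that no monitor without false alarms can exclude. We then give semidefinite programs whose designs approach the largest distance achievable by an LTI controller of any order with any deterministic monitor without false alarms. The same feasible sets approach the least volume, although that objective is not convex. Finally, we show that for plants of order $n$, using an observer-based quadratic monitor dilates the reachable set by a worst-case factor $\Theta(n^2)$.

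*Keywords:* Networked control systems; stealthy attacks; security metrics; reachable sets; convex synthesis.

## 1 Introduction

The security of networked control systems depends on what an attacker can do without raising an alarm. A monitor must tolerate ordinary perturbations, and an attacker who corrupts sensor data can exploit this tolerance. This paper asks how small the resulting *stealthy reachable set* can be made when the controller and the monitor are designed together.

Mo and Sinopoli [2] approximate such sets for a given loop. The closest work is that of Murguia, Shames, Ruths, and Nešić [1]. For a known set of attacked sensors, their Theorem 2 gives a semidefinite program (SDP) for a plant-order controller, an observer, and a quadratic residual test, subject to attack-free specifications. It uses an outer ellipsoid, a structured Lyapunov matrix shared by the specifications, and a trace bound on the volume. The loss caused by these steps is not bounded there.

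The *main contributions* of this paper, under Assumptions 1 and 2 below, are as follows.

1. For a given LTI controller, we determine exactly the intersection of the reachable sets over all deterministic monitors without false alarms, including nonlinear monitors with unlimited memory (Theorem 1).
2. We give linear matrix inequalities (LMIs), indexed by a filter length $T$, that match every competing LTI controller and monitor up to $O(1/T)$ in any prescribed directions (Theorem 2). The competitor enters the error only through its attack-free peak state. One design covers a whole family of attacked sensor sets. Both true metrics are optimized in the limit, and the distance is optimized by an SDP (Corollaries 1 and 2).
3. For every LTI controller, a Kalman filter with a quadratic test is within a dilation factor $\frac32(2n+1)^2$ of every monitor without false alarms (Theorem 3). For attacks that are never detected, as in [1], the order $n^2$ cannot be improved, even by redesigning the observer, the test, and the controller (Theorem 4).

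The cost of optimality is that the orders of our controller and monitor grow with $T$.

Other synthesis results optimize bounds within a fixed architecture. Hashemi and Ruths [3] co-design observer and feedback gains using ellipsoids. Huisman et al. [4] optimize the realization of a given controller. Stafström et al. [5] design observers through $\mathcal H_\infty$ surrogates for peak bounds. Hirzallah and Voulgaris [6] compute worst attacks by linear programming and alternate this with controller updates. To our knowledge, none of these gives a guarantee relative to all monitors.

Several ingredients are classical. Undetectability through indistinguishable trajectories is used in [7]. The duality step follows the proof that linear methods recover linear functionals optimally (Smolyak's lemma, see [8]). Finite Youla expansions are standard in $\ell_1$ and multi-objective control [9,10].

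Section 2 collects two facts on filters, and Section 3 describes the loop. Sections 4 and 5 contain the analysis and synthesis results. Section 6 concludes, and the appendix proves Theorem 4.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean and spectral norms, and $\lambda$ for the unit delay. A *filter* is a real matrix series $X=\sum_{k\in\mathbb Z}X[k]\lambda^k$ with $\|X\|:=\sum_k|X[k]|<\infty$. It acts by $(Xw)_t=\sum_kX[k]w_{t-k}$. Put
$$\|X\|_\infty=\max_{|\lambda|=1}|X(\lambda)|,\qquad X^\sim(\lambda)=X(1/\lambda)^\top .$$
A filter is *stable* if it is causal and rational, so that its coefficients decay exponentially. For a Schur matrix $A$, let $Z_A=\lambda(I-\lambda A)^{-1}$.

The first lemma is the matrix form of a bound of Boyd and Doyle [11].

**Lemma 1.** *If a stable filter $X$ has a realization of order $n$, then $\|X\|\le(2n+1)\|X\|_\infty$.*

***Proof:*** The block Hankel operator $(X[i+j+1])_{i,j\ge0}$ has rank at most $n$ and norm at most $\|X\|_\infty$. Its nuclear norm is therefore at most $n\|X\|_\infty$. The nuclear norm bounds the sum of the norms of the blocks on any block diagonal. The main diagonal contains the odd coefficients, and the next one contains the positive even ones. Finally, $|X[0]|\le\|X\|_\infty$. ∎

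Define the Fejér mean by $(\sigma X)[k]=\max\{0,1-|k|/T\}\,X[k]$.

**Lemma 2.** *For a filter $X$ and stable filters $U,V$, we have $\|\sigma X\|_\infty\le\|X\|_\infty$ and*
$$\|\sigma(UXV)-U(\sigma X)V\|\le\frac{\|X\|}{T}\sum_{i,j\ge0}(i+j)\,|U[i]|\,|V[j]| .$$

***Proof:*** On the unit circle, $\sigma$ is convolution with a nonnegative kernel of unit mass. This gives the first claim. The term $U[i]X[k]V[j]$ receives the weight of index $i+k+j$ in $\sigma(UXV)$, and that of index $k$ in $U(\sigma X)V$. These weights differ by at most $(i+j)/T$. ∎

## 3 System and Monitor Description

### 3.1 System Dynamics

As in [1], consider
$$x_{k+1}=Ax_k+Bu_k+Ev_k,\qquad \bar y_k=Cx_k+F\eta_k+\Gamma\delta_k,\qquad k\ge0, \tag{1}$$
with $x_k\in\mathbb R^n$ and $\bar y_k,\eta_k\in\mathbb R^m$. The perturbation $w_k=(v_k,\eta_k)$ lies in
$$W=\{(v,\eta):|v|^2\le\bar v,\ |\eta|^2\le\bar\eta\},\qquad \bar v,\bar\eta>0 .$$
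Put $\bar E=[E\ \ 0]$ and $\bar F=[0\ \ F]$. For a row filter $X$ acting on $w$, its peak output is
$$\|X\|_W=\sum_k|X[k]|_W,\qquad |(a,b)|_W=\sqrt{\bar v}\,|a|+\sqrt{\bar\eta}\,|b| .$$

The attack $\delta$ is arbitrary. The columns of $\Gamma$ are the canonical vectors of the attacked sensors, and the designer knows only that $\Gamma$ belongs to a family $\mathcal G$. Let $S=S_\Gamma$ select the other sensors, so that $S\Gamma=0$ and $S^\top S+\Gamma\Gamma^\top=I$. If all sensors are attacked, terms containing $S$ are absent.

**Assumption 1.** *(i) $(A,B)$ is stabilizable, and $(A,S_\Gamma C)$ is detectable for each $\Gamma\in\mathcal G$. (ii) $(A,E)$ is stabilizable, and $F$ is nonsingular.*

Part (i) is necessary for the feasibility of [1, Theorem 2], whose constraints make the closed-loop matrix and $A-LS^\top SC$ Schur. Part (ii) is additional. It is the usual condition of Kalman filtering and holds in the example of [1].

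### 3.2 Residual and Controller

Fix $K$ and $L$ with $A+BK$ and $A-LC$ Schur, and let
$$\hat x_{k+1}=A\hat x_k+Bu_k+Lr_k,\qquad r_k=\bar y_k-C\hat x_k. \tag{2}$$
Any such $L$ works in Theorems 1 and 2. It can therefore be chosen to meet the observer pole specification of [1] whenever that is achievable.

A *controller* means an internally stabilizing LTI feedback from $\bar y$ to $u$, of any finite order. By the Youla parametrization [12], the transfer functions of controllers are exactly those of
$$u=K\hat x+Qr,\qquad Q\text{ stable}. \tag{3}$$

The initial state of the loop is arbitrary but fixed. Each signal is the sum of a *free response*, which decays exponentially and does not depend on $(w,\delta)$, and a *forced response*. Identities between signals and filters refer to forced responses, extended by zero to negative times.

Let $s=C^sx+D^su+D^ww$ be a performance output. Without attacks, $r=Nw$, $x=\Phi_Qw$, and $s=\Xi_Qw$, where
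$$N=\bar F+CZ_{A-LC}(\bar E-L\bar F),\qquad \Phi_Q=\Phi^0+\Phi^1QN,\qquad \Xi_Q=\Xi^0+\Xi^1QN. \tag{4}$$
Here $\Phi^1=Z_{A+BK}B$, and $\Phi^0,\Xi^0,\Xi^1$ are stable filters independent of $Q$.

### 3.3 Monitors and Stealthy Attacks

**Definition 1.** A *monitor* is any deterministic rule that decides at each time $t$, from $\bar y_0,\dots,\bar y_t$, whether to raise an alarm. It is *sound* if there is $k^*$ such that, for $\delta=0$ and every perturbation in $W$, no alarm occurs at any $t\ge k^*$.

Soundness is [1, Assumption 1]. The monitors of [1] raise an alarm when $r_t^\top\Pi r_t>1$, for some stabilizing observer gain $L$ and some $\Pi>0$. We call these *quadratic monitors*.

**Definition 2.** Fix $d\in\{0,1,\dots,\infty\}$, a controller, and a sound monitor. Let $\mathcal R_{\Gamma,k}$ be the set of states $x_k$ produced by perturbations in $W$ and attacks that vanish before $k^*$ and cause no alarm at times $k^*\le t<k+d$. The *stealthy reachable set* is
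$$\mathcal R_\Gamma=\bigcap_{j}\overline{\bigcup_{k\ge j}\mathcal R_{\Gamma,k}} .$$

The case $d=\infty$ is that of [1], and $\mathcal R_\Gamma$ is then the set enclosed by the asymptotic ellipsoids of that paper. The case $d=0$ counts every state reached before an alarm. Our results hold for every valid choice of $k^*$.

## 4 Analysis Tools: The Smallest Reachable Set

In this section we fix the controller and $\Gamma$, and optimize over monitors.

### 4.1 Scalar Tests

Choose $J=J_\Gamma$ such that $A_\Gamma=A-JSC$ is Schur. Under any attack, the error $e=x-\hat x$ satisfies $e_{k+1}=Ae_k+\bar Ew_k-Lr_k$ and $Sr=SCe+S\bar Fw$. Hence
$$e_{k+1}=A_\Gamma e_k+(\bar E-JS\bar F)w_k+(JS-L)r_k .$$
Define the stable filters
$$G=Z_{A_\Gamma}(\bar E-JS\bar F),\qquad H_Q=Z_{A_\Gamma}(JS-L)+Z_{A+BK}(L+BQ),$$
$$N_\Gamma=S\bar F+SCG,\qquad M=S-SCZ_{A_\Gamma}(JS-L).$$
Then, under any attack,
$$x=Gw+H_Qr,\qquad Mr=N_\Gamma w. \tag{5}$$
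Taking $\delta=0$ gives $\Phi_Q=G+H_QN$ and $MN=N_\Gamma$.

Let $\mathcal F_d$ be the space of finitely supported row filters $\Lambda$ with $\Lambda[k]=0$ for $k\le-d$. For $c\in\mathbb R^n$ and $\Lambda\in\mathcal F_d$, put
$$\Psi=c^\top G-\Lambda N_\Gamma,\qquad \Theta=c^\top H_Q+\Lambda M. \tag{6}$$
Both filters are affine in $(Q,\Lambda)$, and (5) gives
$$c^\top x=\Psi w+\Theta r,\qquad \Theta N=c^\top\Phi_Q-\Psi. \tag{7}$$
Thus $\Theta r$ estimates $c^\top x$ with an error that the attack cannot change. The following test checks whether this estimate leaves its attack-free range. Choose an integer $0\le D\le d$ with $\Lambda[k]=0$ for $k\le-D$.

> **Scalar test.** Raise an alarm at time $t$ if $|(\Theta r)_{t+1-D}|>\theta$.

The test is causal and finite-dimensional, because $\Theta$ is rational and $\Theta[k]=0$ for $k\le-D$.

**Proposition 1.** *If $\theta>\|\Theta N\|_W$, the scalar test is sound. For every sound monitor that includes this test, $|c^\top x|\le\|\Psi\|_W+\theta$ on $\mathcal R_\Gamma$.*

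***Proof:*** Without attacks, the forced part of $\Theta r$ is $\Theta Nw$, and the free part tends to zero. This proves soundness. For large $k$, an attack counted in $\mathcal R_{\Gamma,k}$ causes no alarm at time $k+D-1<k+d$, so $|(\Theta r)_k|\le\theta$. By (7), $|c^\top x_k|\le\|\Psi\|_W+\theta+o(1)$, uniformly in $(w,\delta)$. ∎

### 4.2 Optimality among All Monitors

**Lemma 3.** *Under Assumption 1, $N_\Gamma$ and $N$ have stable right inverses $N_\Gamma^+$ and $N^+$.*

***Proof:*** Choose $K_E$ with $A+EK_E$ Schur. For a signal $z$, set
$$\xi=-Z_{A+EK_E}Jz,\qquad v=K_E\xi,\qquad \eta=F^{-1}(S^\top z-C\xi).$$
Then $SC\xi+S\bar Fw=z$, and so $\xi_{k+1}=A_\Gamma\xi_k+(\bar E-JS\bar F)w_k$. Thus $\xi=Gw$ and $N_\Gamma w=z$. For $N$, replace $(S,J)$ by $(I,L)$. ∎

Consider an attacker who makes the true perturbation $w$ look like another perturbation $w'$. The two must be indistinguishable on the unattacked sensors. This suggests the set
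$$\mathcal R^\star_\Gamma(Q)=\big\{(Gw+H_QNw')_0:\ w,w'\in W^{\mathbb Z},\ \ (N_\Gamma(w-w'))_t=0\ \text{ for all }t<d\big\}.$$
It is convex and symmetric. It is also compact, since $W^{\mathbb Z}$ is compact in the product topology and each sample of a filter output is continuous on it.

**Theorem 1.** *Let Assumption 1 hold, and fix a controller with Youla parameter $Q$. Then $\mathcal R^\star_\Gamma(Q)$ is the intersection of the sets $\mathcal R_\Gamma$ over all sound monitors. Its support function is*
$$h_\Gamma(Q,c):=\max_{x\in\mathcal R^\star_\Gamma(Q)}c^\top x=\inf_{\Lambda\in\mathcal F_d}\big(\|\Psi\|_W+\|c^\top\Phi_Q-\Psi\|_W\big), \tag{8}$$
*with $\Psi$ as in (6). In particular, $h_\Gamma$ is convex in $Q$.*

***Proof:*** *Step 1: the support function.* Consider
$$c^\top(Gw+H_QNw')_0-(\Lambda N_\Gamma(w-w'))_0=(\Psi w)_0+(\Theta Nw')_0 .$$
Its infimum over $\Lambda\in\mathcal F_d$ is the first term on the left if $(w,w')$ satisfies the constraints defining $\mathcal R^\star_\Gamma(Q)$, and $-\infty$ otherwise. Its maximum over $w,w'\in W^{\mathbb Z}$ is $\|\Psi\|_W+\|\Theta N\|_W$.

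The expression is affine in $\Lambda$, and is affine and continuous in $(w,w')$ on a compact convex set. Under these conditions, Fan's minimax theorem [13] allows the maximum and the infimum to be exchanged. This proves (8). Convexity follows because the function minimized in (8) is jointly convex in $(Q,\Lambda)$.

By (8) and Proposition 1, every point outside $\mathcal R^\star_\Gamma(Q)$ is excluded by some sound scalar test. It remains to prove $\mathcal R^\star_\Gamma(Q)\subseteq\mathcal R_\Gamma$ for every sound monitor.

*Step 2: reduction to a finite past.* Let $(w,w')$ satisfy the constraints, and put $\Delta=w-w'$. Let $\chi_t$ equal $0$ for $t\le-2p$, equal $1$ for $t\ge-p$, and be affine in between. With pointwise multiplication by $\chi$, define $z=N_\Gamma(\chi\Delta)-\chi N_\Gamma\Delta$. Then
$$z_t=\sum_{k\ge0}N_\Gamma[k](\chi_{t-k}-\chi_t)\Delta_{t-k},$$
so $z_t=0$ for $t\le-2p$ and $\sup_t|z_t|=O(1/p)$. Since $W$ is convex with $0$ in its interior, there are scalars $a_p\to1$ such that
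$$\tilde w=a_p(\chi w-N_\Gamma^+z),\qquad \tilde w'=a_p\chi w'$$
take values in $W$. Moreover, $N_\Gamma(\tilde w-\tilde w')=a_p\chi N_\Gamma\Delta$ vanishes for $t<d$. The new pair is zero for $t\le-2p$ and converges pointwise to $(w,w')$. As $\mathcal R_\Gamma$ is closed, it suffices to treat pairs with a finite past.

*Step 3: the attack.* Delay such a pair by $k$ steps, with $k$ so large that it vanishes before $k^*$, and again call it $(w,w')$. Put $\Delta=w-w'$ and $\xi=G\Delta$. For $t<k+d$,
$$S(C\xi_t+\bar F\Delta_t)=0,\qquad\text{and hence}\qquad \xi_{t+1}=A\xi_t+\bar E\Delta_t .$$
Let $(x',u',\bar y')$ be the attack-free trajectory under $w'$ from the given initial state. Apply instead the perturbation $w$ and the attack
$$\delta=-\Gamma^\top(C\xi+\bar F\Delta).$$
By induction, $\bar y_t=\bar y'_t$, $u_t=u'_t$, and $x_{t+1}=x'_{t+1}+\xi_{t+1}$ for $t<k+d$. The monitor sees attack-free data, so it raises no alarm at times $k^*\le t<k+d$. Up to the free response,
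$$x_k=(\Phi_Qw'+G\Delta)_k=(Gw+H_QNw')_k ,$$
which is the point defined by the undelayed pair. Letting $k\to\infty$ places this point in $\mathcal R_\Gamma$. ∎

**Remark 1.** Theorem 1 shows that $\mathcal R^\star_\Gamma$ depends on the controller but not on the gains $K,L,J$ used to describe it.

## 5 Synthesis Tools: Optimal Controllers and Monitors

A *design* is a controller together with a sound monitor. Given $\gamma>0$, it is *admissible* if its attack-free $\mathcal L_2$ gain satisfies $\|\Xi_Q\|_\infty\le\gamma$.

**Assumption 2.** *$B$ has full column rank, and some controller satisfies $\|\Xi_Q\|_\infty<\gamma$.*

### 5.1 Variables and Constraints

Fix a finite set $\mathcal U\subset\mathbb R^n$ of unit vectors and an integer $T\ge1$. The variables are a filter $Q$ supported on $0\le k<T$ and, for each $(\Gamma,c)\in\mathcal G\times\mathcal U$, two scalars $\alpha,\theta$ and a row filter $\Lambda$ supported on $-\min\{d,T\}<k<T$.

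Choose $\beta\ge1$ and $\rho\in(0,1)$ such that the $k$-th coefficients of $\Phi^0,\Phi^1,N$, and of all the filters $G,N_\Gamma$, have norm at most $\beta\rho^k$. Put
$$\tau_T=3\beta^2\sqrt{\bar v+\bar\eta}\,\sum_{j>T}(j+1)\rho^j .$$
With $\Psi,\Theta$ as in (6), impose, for each $(\Gamma,c)$,
$$\left\{\begin{aligned}
&\textstyle\sum_{k\le2T}|\Psi[k]|_W+\tau_T(1+\|Q\|+\|\Lambda\|)\le\alpha,\\
&\textstyle\sum_{k\le2T}|(\Theta N)[k]|_W+\tau_T(1+\|Q\|+\|\Lambda\|)\le\theta,\\
&\|\Xi_Q\|_\infty\le\gamma .
\end{aligned}\right. \tag{9}$$

The first two constraints involve finitely many norms of affine expressions, so they have LMI representations. For the third, note that $\Xi_Q$ is an affine combination of finitely many fixed stable filters (compare [10]). Stacking their states and removing the unreachable part gives a realization with a fixed controllable pair $(\mathcal A,\mathcal B)$, with $\mathcal A$ Schur and $(\mathcal C,\mathcal D)$ affine in $Q$. By the bounded-real lemma [14], the constraint holds if and only if some symmetric $X$ satisfies
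$$[\mathcal A\ \ \mathcal B]^\top X[\mathcal A\ \ \mathcal B]+[\mathcal C\ \ \mathcal D]^\top[\mathcal C\ \ \mathcal D]\le\operatorname{diag}(X,\gamma^2I).$$
A Schur complement turns this into an LMI. The total size is polynomial in $T$, $|\mathcal G|$, $|\mathcal U|$, and the plant dimensions.

**Reconstruction.** A feasible point defines the controller (3) and the monitor that raises an alarm when any of its scalar tests does, with $D=\min\{d,T\}$. Write $t_{\Gamma,c}=\alpha+\theta$ for the pair $(\Gamma,c)$, and
$$\mathcal P_\Gamma=\{x:\ |c^\top x|\le t_{\Gamma,c}\ \text{ for all }c\in\mathcal U\}.$$

### 5.2 Synthesis of Near-Optimal Secure Control Systems

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are constants $T_0,C_0$, depending only on the plant, $W$, $\mathcal G$, the performance specification, and the choices of $K,L,J_\Gamma,\beta,\rho$, such that the following hold for all $T\ge T_0$, all $d$, and all $\mathcal U$.*

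*1) The constraints (9) are feasible. Every feasible point gives an admissible design with $\mathcal R_\Gamma\subseteq\mathcal P_\Gamma$ for all $\Gamma\in\mathcal G$.*

*2) Consider any admissible design, with Youla parameter $Q'$, reachable sets $\mathcal R'_\Gamma$, and attack-free peak state $\varrho=\max_{|c|=1}\|c^\top\Phi_{Q'}\|_W$. Then some feasible point of (9) satisfies, for all $(\Gamma,c)\in\mathcal G\times\mathcal U$,*
$$t_{\Gamma,c}-\frac{C_0(1+\varrho)}{T}\ \le\ h_\Gamma(Q',c)\ \le\ \sup_{x\in\mathcal R'_\Gamma}c^\top x . \tag{10}$$

***Proof:*** We have
$$\Psi=c^\top G-\Lambda N_\Gamma,\qquad \Theta N=c^\top(\Phi^0-G)+c^\top\Phi^1QN+\Lambda N_\Gamma .$$
In the coefficient of index $k$, the terms containing $Q[l]$ have total norm at most $|Q[l]|\beta^2(k-l+1)\rho^{k-l}$. The term containing $\Lambda[l]$ has norm at most $|\Lambda[l]|\beta\rho^{k-l}$, and the remaining terms have norm at most $2\beta\rho^k$. If $k>2T$ and $l<T$, then $k-l>T$. Each tail omitted in (9) is therefore at most $\frac23\tau_T(1+\|Q\|+\|\Lambda\|)$.

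Thus $\|\Psi\|_W<\alpha$ and $\|\Theta N\|_W<\theta$ at every feasible point, and Proposition 1 gives soundness and $\mathcal R_\Gamma\subseteq\mathcal P_\Gamma$. Truncating the Youla parameter in Assumption 2 gives a polynomial $Q^\circ$ with $\gamma^\circ:=\|\Xi_{Q^\circ}\|_\infty<\gamma$. Take $T_0>\deg Q^\circ$. Then $Q=Q^\circ$, $\Lambda=0$, and large $\alpha,\theta$ are feasible. This proves 1).

For 2), all implied constants depend only on the data listed in the statement. We first bound the competitor's parameters. By (4) and Lemma 3, with $B^+$ a left inverse of $B$,
$$Q'=B^+(\lambda^{-1}I-A-BK)(\Phi_{Q'}-\Phi^0)N^+ .$$
Since $\|\Phi_{Q'}\|=O(\varrho)$, it follows that $\|Q'\|=O(1+\varrho)$. Taking $\Lambda=0$ in (8) gives $h_\Gamma(Q',c)=O(1+\varrho)$ for all unit $c$.

For each $(\Gamma,c)$, choose $\Lambda'\in\mathcal F_d$ whose filters (6) satisfy
$$\|\Psi'\|_W+\|\Theta'N\|_W\le h_\Gamma(Q',c)+1/T .$$
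Then $\Lambda'=(c^\top G-\Psi')N_\Gamma^+$, so $\|\Lambda'\|=O(1+\varrho)$ as well.

Now replace $(Q',\Lambda')$ by $(\sigma Q',\sigma\Lambda')$, which have the required supports. Apply Lemma 2 to each term of $\Psi$, $\Theta N$, and $\Xi_Q$, taking $X=V=I$ for the fixed terms. The new filters differ from $\sigma\Psi'$, $\sigma(\Theta'N)$, and $\sigma\Xi_{Q'}$ by $O((1+\varrho)/T)$ in $\|\cdot\|$. The map $\sigma$ increases neither $\|\cdot\|_W$ nor $\|\cdot\|_\infty$. Hence, for some $\epsilon=O((1+\varrho)/T)$, the new filters satisfy
$$\|\Psi\|_W+\|\Theta N\|_W\le h_\Gamma(Q',c)+\epsilon,\qquad \|\Xi_{\sigma Q'}\|_\infty\le\gamma+\epsilon .$$

To restore the gain bound, put
$$a=\min\{1,\epsilon/(\gamma-\gamma^\circ)\},\qquad Q=(1-a)\sigma Q'+aQ^\circ,\qquad \Lambda=(1-a)\sigma\Lambda' .$$
By convexity, $\|\Xi_Q\|_\infty\le\gamma$ and $\|\Psi\|_W+\|\Theta N\|_W\le h_\Gamma(Q',c)+\epsilon+O(a)$. Choose $\alpha,\theta$ to give equality in (9). Since $\tau_T=O(1/T)$ and $\|Q\|+\|\Lambda\|=O(1+\varrho)$, the first inequality in (10) follows. The second follows from Theorem 1. ∎

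**Remark 2.** The competitors in Theorem 2 include every design satisfying the conclusions of [1, Theorem 2]. The comparison is with their true reachable sets, rather than their ellipsoidal bounds, and $\gamma$ is not relaxed.

### 5.3 Distance to Critical States and Volume

Let the critical states be the union of the half-spaces $\{x:c^\top x\ge b_c\}$, $c\in\mathcal U$. The worst-case signed distance of a design is
$$\mu=\min_{\Gamma\in\mathcal G,\ c\in\mathcal U}\Big(b_c-\sup_{x\in\mathcal R_\Gamma}c^\top x\Big).$$
When positive, it is the Euclidean distance from $\bigcup_\Gamma\mathcal R_\Gamma$ to the critical states. Let $\mu^\star$ be its supremum over admissible designs. This is finite, by Theorem 2 and because $0\in\mathcal R_\Gamma$.

**Corollary 1.** *Under Assumptions 1 and 2, let $\mu_T$, $T\ge T_0$, be the value of the SDP*
$$\text{maximize }\ \min_{\Gamma,c}\,(b_c-t_{\Gamma,c})\quad\text{subject to (9)}.$$
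*Each feasible point gives an admissible design whose distance is at least its objective value, and $\mu_T\to\mu^\star$. If $\mathcal U$ spans $\mathbb R^n$, then $0\le\mu^\star-\mu_T=O(1/T)$, with a constant depending on the problem data.*

***Proof:*** Part 1) of Theorem 2 gives the first claim and $\mu_T\le\mu^\star$. Part 2) gives $\mu_T\ge\mu-C_0(1+\varrho)/T$ for every admissible design, which proves convergence. If such a design has $\mu\ge\mu^\star-1$, then (8) gives
$$\|c^\top\Phi_{Q'}\|_W\le h_\Gamma(Q',c)\le b_c-\mu^\star+1,\qquad c\in\mathcal U .$$
When $\mathcal U$ spans $\mathbb R^n$, this bounds $\varrho$ uniformly over these designs. Letting $\mu\to\mu^\star$ proves the rate. ∎

**Corollary 2.** *Let Assumptions 1 and 2 hold, let $T\ge T_0$, and let $\mathcal U$ be an $\varepsilon$-net of the unit sphere, with $\varepsilon\le1/2$. For every admissible design as in Theorem 2, some feasible point of (9) satisfies*
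$$\mathcal P_\Gamma\subseteq\mathcal R'_\Gamma+C_1(1+\varrho)(\varepsilon+1/T)\,\mathbb B\qquad\text{for all }\Gamma\in\mathcal G,$$
*where $\mathbb B$ is the unit ball and $C_1$ depends on the same data as $C_0$. As $T\to\infty$ and $\varepsilon\to0$, the infimum of $\max_\Gamma\operatorname{vol}\mathcal P_\Gamma$ subject to (9) converges to the infimum of $\max_\Gamma\operatorname{vol}\mathcal R_\Gamma$ over all admissible designs.*

***Proof:*** Take the feasible point in (10). For $x\in\mathcal P_\Gamma$, the net property gives $(1-\varepsilon)|x|\le\max_ct_{\Gamma,c}$. Thus $\mathcal P_\Gamma$, like $\mathcal R^\star_\Gamma(Q')$, has radius $O(1+\varrho)$, and both support functions are $O(1+\varrho)$-Lipschitz. Extending (10) from the net to the sphere proves the inclusion with the compact convex set $\mathcal R^\star_\Gamma(Q')\subseteq\mathcal R'_\Gamma$ in place of $\mathcal R'_\Gamma$.

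The volumes of shrinking neighborhoods of a compact set converge to its volume, which gives the upper bound on the limit. The lower bound follows from $\mathcal R_\Gamma\subseteq\mathcal P_\Gamma$. ∎

**Remark 3.** The volume of $\mathcal P_\Gamma$ is not convex in $(t_{\Gamma,c})$. Corollary 2 shows that the constraints (9) lose nothing in the limit, but it does not give an efficient algorithm for minimizing volume.

### 5.4 The Cost of Quadratic Monitors

We now quantify the loss from keeping the monitor structure of [1]. Let $\Omega=\operatorname{diag}(\bar vI,\bar\eta I)$. Under Assumption 1, the steady-state Kalman predictor for noise covariance $\Omega$ has a stabilizing gain $L$ and an innovation covariance $\Sigma>0$. Its innovations are white, that is, $N\Omega N^\sim=\Sigma$ [15]. No further observer pole specification is imposed in this subsection.

**Theorem 3.** *Let Assumption 1 hold. Take the Kalman gain $L$ and $\Pi=\theta^{-2}\Sigma^{-1}$, where $\theta=\frac32(2n+1)$. For every controller, this quadratic monitor is sound and satisfies, for every $\Gamma\in\mathcal G$ and every $d$,*
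$$\mathcal R^\star_\Gamma\subseteq\mathcal R_\Gamma\subseteq\tfrac32(2n+1)^2\,\mathcal R^\star_\Gamma .$$

***Proof:*** The filter $Y=\Sigma^{-1/2}N\Omega^{1/2}$ has a realization of order $n$ and satisfies $YY^\sim=I$. By Lemma 1, $\|Y^\sim\|=\|Y\|\le2n+1$. Since $|\Omega^{-1/2}w|\le\sqrt2$ on $W$, the attack-free forced residual satisfies $|\Sigma^{-1/2}r_t|\le\sqrt2(2n+1)<\theta$. The monitor is therefore sound, and Theorem 1 gives the first inclusion.

For any $c$ and $\Lambda\in\mathcal F_d$, we have $\Theta\Sigma^{1/2}=\Theta N\Omega^{1/2}Y^\sim$. Also, $|a\Omega^{1/2}|\le|a|_W$ for every row vector $a$. Hence
$$\|\Theta\Sigma^{1/2}\|\le(2n+1)\|\Theta N\|_W .$$
An attack counted in $\mathcal R_{\Gamma,k}$ has $|\Sigma^{-1/2}r_t|\le\theta$ for $k^*\le t<k+d$. Later residuals do not enter $(\Theta r)_k$. Earlier ones are attack-free, and their contribution vanishes uniformly as $k\to\infty$. By (7), on $\mathcal R_\Gamma$,
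$$c^\top x\le\|\Psi\|_W+\tfrac32(2n+1)^2\|\Theta N\|_W .$$
Taking the infimum over $\Lambda$ and using (8) proves the second inclusion. ∎

**Theorem 4.** *Let $d=\infty$. For every $n\ge3$, there are a plant of order $n$ satisfying Assumption 1, with one input and two sensors of which one is attacked, and a unit vector $c$, such that:*

*1) a static controller and one sound scalar test achieve $|c^\top x|\le2$ on $\mathcal R_\Gamma$;*

*2) for every controller and every sound quadratic monitor, $\sup_{x\in\mathcal R_\Gamma}c^\top x\ge(n-2)^2/25$.*

The proof is in the appendix. The plants used there have widely separated time scales, so the result concerns the worst case.

## 6 Conclusion

The states that no sound monitor can exclude form a set whose support function is convex in the controller. Under Assumptions 1 and 2, this gives LMIs that approach the best values of both security metrics of [1], over all LTI controllers and all sound deterministic monitors. For attacks that are never detected, quadratic monitors lose a worst-case dilation factor of order $n^2$. Efficient volume minimization and comparison with nonlinear controllers remain open.

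## References

[1] C. Murguia, I. Shames, J. Ruths, D. Nešić. Security metrics of networked control systems under sensor attacks. arXiv:1809.01808, 2018. Journal version: Security metrics and synthesis of secure control systems, *Automatica*, 2020.

[2] Y. Mo, B. Sinopoli. On the performance degradation of cyber-physical systems under stealthy integrity attacks. *IEEE Trans. Automatic Control* 61, 2016.

[3] N. Hashemi, J. Ruths. Co-design for security and performance: LMI tools. arXiv:1909.12452, 2019.

[4] M. Huisman, E. Lefeber, N. van de Wouw, C. Murguia. Plant equivalent controller realizations for attack-resilient cyber-physical systems. arXiv:2512.13229, 2025.

[5] A. Stafström, D. Arnström, A. Miksits, D. Umsonst. Peak bounds for the estimation error under sensor attacks. arXiv:2602.04568, 2026.

[6] N. H. Hirzallah, P. G. Voulgaris. On the computation of worst attacks: a LP framework. arXiv:1707.05418, 2017.

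[7] F. Pasqualetti, F. Dörfler, F. Bullo. Attack detection and identification in cyber-physical systems. *IEEE Trans. Automatic Control* 58, 2013.

[8] C. A. Micchelli, T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[9] M. A. Dahleh, I. J. Diaz-Bobillo. *Control of Uncertain Systems: A Linear Programming Approach*. Prentice Hall, 1995.

[10] C. W. Scherer. An efficient solution to multi-objective control problems with LMI objectives. *Systems & Control Letters* 40, 2000.

[11] S. Boyd, J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters* 9, 1987.

[12] K. Zhou, J. C. Doyle, K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

[13] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.

[14] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters* 28, 1996.

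[15] B. D. O. Anderson, J. B. Moore. *Optimal Filtering*. Prentice Hall, 1979.

## Appendix: Proof of Theorem 4

The construction combines widely separated zeros, as in the extremal examples for the bound of [11], with a zero-dynamics attack [7].

### A.1 The Plant and a Secure Design

Put $\nu=n-2$, $\lambda_j=1-100^{-j}$ for $j\ge1$, and
$$g(\lambda)=\lambda\prod_{j=1}^{\nu}(\lambda-\lambda_j).$$
Since $g$ has no zero on the unit circle, $1/g$ is a two-sided filter. Let $\varphi=1/(4\|1/g\|)$ and $\bar v=\bar\eta=1$. For a constant $V\ge1$ chosen below, depending only on $n$, consider
$$x^0_{k+1}=Vv_k,\qquad x^1_{k+1}=x^0_k+u_k,\qquad x^{i+1}_{k+1}=x^i_k\quad(1\le i\le n-2),$$
$$\bar y^1=x^0+\eta^1+\delta,\qquad \bar y^2=\sum_{i=1}^{n-1}g[i]x^i+\varphi\eta^2 .$$
The matrix $A$ is nilpotent and $F$ is nonsingular, so Assumption 1 holds. For forced responses, $\bar y^2=g(x^0+u)+\varphi\eta^2$. Let $c^\top x=x^1$.

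The controller $u=-\bar y^1$ makes the closed-loop matrix nilpotent and gives $x^1=-\lambda\eta^1$ without attacks. Thus $\|c^\top\Phi_Q\|_W=1$. With $J=0$,
$$c^\top Gw=\lambda^2Vv,\qquad N_\Gamma w=\lambda gVv+\varphi\eta^2 .$$
As $\Lambda$ tends to $\lambda/g$ through finite truncations, $\|\Psi\|_W\to\varphi\|1/g\|=1/4$. Some $\Lambda\in\mathcal F_\infty$ therefore has
$$\|\Psi\|_W+\|\Theta N\|_W\le1+2\|\Psi\|_W<2,$$
and Proposition 1 gives 1).

### A.2 Structure of a Quadratic Monitor

Fix any controller and any sound quadratic monitor $(L,\Pi)$. By (2),
$$r=(I+CZ_AL)^{-1}\tilde y,\qquad \tilde y:=\bar y-CZ_ABu=(x^0+\eta^1+\delta,\ \ gx^0+\varphi\eta^2)^\top .$$
The first row of $I+CZ_AL$ is $(1+l_1\lambda,\ l_2\lambda)$, where $(l_1,l_2)$ is the first row of $L$. Its determinant is
$$q(\lambda)=\det(I-\lambda(A-LC))=\prod_{i=1}^n(1-\zeta_i\lambda),\qquad|\zeta_i|<1 .$$
Let $m_1,m_2$ be the columns of $\Pi^{1/2}(I+CZ_AL)^{-1}$. Then
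$$m_2=\psi/q,\qquad \psi=\Pi^{1/2}(-l_2\lambda,\ 1+l_1\lambda)^\top .$$
The vector $\psi$ has no zero on the unit circle, since such a zero would also be a zero of $q$. On the circle, $|\psi|^2$ is thus a positive cosine polynomial of degree at most one. It equals $|\omega|^2$ for some $\omega=\omega_0(1-\omega_1\lambda)$ with $\omega_0>0$ and $-1<\omega_1<1$. Define
$$U=\psi/\omega,\qquad f=\omega g/q .$$
Then $m_2g=Uf$ and $U^\sim U=1$. Lemma 1 gives $\|U\|\le3$.

Soundness implies $|\Pi^{1/2}r_t|\le1$ for every attack-free forced response, because any input can be delayed until the free response is negligible. Using $\eta^1$ alone and then $v$ alone, the peak-to-peak gains of $m_1$ and $V(m_1+m_2g)$ are at most $1$. The peak-to-peak gain of $m_2g$ is therefore at most $2$. For the scalar filter $f=U^\sim m_2g$, this gain equals $\|f\|$, so
$$\|f\|\le6. \tag{11}$$

### A.3 A Large State with a Small Residual

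The zeros of $f$ in the closed unit disk are $0,\lambda_1,\dots,\lambda_\nu$, and they are simple. Put $a_j=(1-\lambda_j)|f'(\lambda_j)|$. Since $\lambda_{j+1}-\lambda_j=0.99(1-\lambda_j)$, convexity gives
$$(1-\lambda_j)\,k\lambda_j^{k-1}\le\tfrac{100}{99}(\lambda_{j+1}^k-\lambda_j^k),\qquad k\ge1 .$$
Multiplying by $|f[k]|$, summing over $j$ and $k$, and using (11) yields $\sum_ja_j\le600/99$. By the Cauchy–Schwarz inequality,
$$\sum_{j=1}^\nu\frac1{a_j}\ge\frac{99\,\nu^2}{600}. \tag{12}$$

Set $z_t=\operatorname{sign}f'(\lambda_j)$ for $10^{2j-1}\le t<10^{2j+1}$, $j=1,\dots,\nu$, and $z_t=0$ otherwise. Write $z(\lambda)=\sum_tz_t\lambda^t$. The weights $(1-\lambda_j)\lambda_j^t$, $t\ge0$, sum to one. Their mass on the $j$-th window is at least $0.9-e^{-10}>0.89$. Hence
$$\operatorname{sign}f'(\lambda_j)\cdot(1-\lambda_j)z(\lambda_j)\ge0.78 .$$

Let $\xi^\circ$ be the sequence of Laurent coefficients of $z/f$ on the unit circle. It is summable. Since $z/f$ is analytic at $0$, the residue theorem and (12) give
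$$\xi^\circ_{-1}=\sum_{j=1}^\nu\frac{z(\lambda_j)}{f'(\lambda_j)}\ge0.78\sum_{j=1}^\nu\frac1{a_j}\ge\frac{\nu^2}{8}. \tag{13}$$

We also need a bound on $\xi^\circ$ that is uniform over monitors. From $z/f=zq/(\omega g)$ and $\|q\|\le2^n$,
$$\sup_t|\xi^\circ_t|\le10^{2\nu+1}\,2^n\,\|1/g\|/\omega_0 .$$
From $|q(\lambda_1)|\ge100^{-n}$ and $|\omega(\lambda_1)|\le2\omega_0$,
$$\xi^\circ_{-1}\ge\frac{0.78}{a_1}\ge\frac{39\cdot100^{-n}}{\omega_0\,|g'(\lambda_1)|}.$$
Thus $\sup_t|\xi^\circ_t|\le\kappa_n\xi^\circ_{-1}$, where $\kappa_n$ depends only on $n$. We choose $V=\max\{1,\kappa_n\nu^2/25\}$.

Put $a=\nu^2/(25\xi^\circ_{-1})$ and $\xi=a\xi^\circ$. By (13), $a\le8/25$. We obtain
$$\xi_{-1}=\nu^2/25,\qquad \sup_t|\xi_t|\le V,\qquad g\xi=azq/\omega,\qquad m_2g\xi=aUz .$$
The last two signals vanish for $t<10$, and $\sup_t|(aUz)_t|\le24/25$.

### A.4 The Attack

Let $x^0_t=\xi_t$ for $t\ge-p$ and $x^0_t=0$ otherwise. Apply
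$$v_t=x^0_{t+1}/V,\qquad \eta^1=0,\qquad \eta^2=g(\xi-x^0)/\varphi,\qquad \delta=-x^0 .$$
These signals vanish before time $-p-1$. For $\eta^2$, this holds because both $g\xi$ and $gx^0$ vanish there. For large $p$ we have $|\eta^2_t|\le1$ for all $t$, since $\xi_t\to0$ as $t\to-\infty$. The perturbation therefore lies in $W$.

With these inputs, $\tilde y=(0,\ g\xi)^\top$, which vanishes for $t<10$. By causality, the forced control input also vanishes for $t<10$, whatever the controller. Hence
$$x^1_0=\xi_{-1}=\nu^2/25,\qquad \Pi^{1/2}r=aUz .$$

Finally, delay all inputs by a large $k$. On $[k^*,k+10)$ the forced residual is zero, so soundness excludes an alarm. From time $k+10$ on, the forced part of $\Pi^{1/2}r$ has norm at most $24/25$, and its free part has norm below $1/25$. The attack is never detected. As $k\to\infty$, the states $x_k$ converge to a point of $\mathcal R_\Gamma$ with $c^\top x=(n-2)^2/25$. This proves 2). ∎
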